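# Minimizing Destructive Supports over Condorcet-Consistent Tournament Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destructive support explains a defeat in a tournament by a set of pairwise comparisons that forces it. We ask how small these explanations can be, in the worst case over tournaments and losers, when the rule itself may be chosen. For Condorcet-consistent rules on $m$ candidates, not required to be neutral, the answer is $m/4^{\sqrt{\log_2 m}}$ up to factors polylogarithmic in $m$. Requiring either neutrality or selection from the top cycle makes the answer linear in $m$. For neutral Condorcet-consistent rules that are also monotonic or select from the top cycle, it is exactly $m-1$, so the uncovered set is optimal in these classes. For weighted tournaments with an odd number $n$ of voters, each optimum is multiplied by exactly $(n+1)/2$.

## 1 Introduction

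How much evidence does a losing candidate have to be shown? Acceptance of an unfavorable decision depends in part on how the decision is accounted for [12]. An organizer who has to justify every rejection may therefore prefer a rule whose rejections have short proofs.

Contet, Grandi and Mengin [6] formalize such proofs as *destructive minimal supports*. These are minimal parts of a tournament in which the candidate is no longer a possible winner, in the sense of [1,10]. Their worst-case bounds depend strongly on the rule: about $m^2/4$ comparisons for the top cycle, $m$ for Copeland, and $m-1$ for the uncovered set. This raises the question we study: can a Condorcet-consistent rule do better than the uncovered set, and by how much?

For the supports of *winners*, studied in [5], the answer is immediate. Each rival must be shown to lose some comparison, since it could otherwise be a Condorcet winner. Thus $m-1$ comparisons are needed, and they suffice for the uncovered set. This argument says nothing about losers, because a proof of defeat need not identify a winner. Query lower bounds for the Condorcet winner [2] and for particular solutions [11] do not settle the matter either. They measure the cost of finding evidence, whereas a support is chosen with the whole tournament in view. We know of no earlier bound on destructive supports that ranges over all Condorcet-consistent rules.

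We show that sublinear explanations are possible and determine their optimal size up to polylogarithmic factors. We then show which standard axioms rule them out.

Our tools have several sources. Small dominating sets in tournaments, and tournaments without very small ones, go back to Erdős [7]. Gilboa et al. [8] use dominating sets to certify that there is no Condorcet winner. The closest technical work is by Ben Daniel [3], on advice for P-selective sets. He estimates the probability that a random set dominates a tournament, and our Lemma 2 is a version of his estimate, proved by his fixed-point method. His lower bounds hide a small tournament inside a large one, as ours does, and our exponent comes from the same optimization. Those bounds concern deterministic and randomized query algorithms, so supports require a separate argument. Ours is in the spirit of top-down lower bounds for depth-three circuits [9].

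**Paper structure.** Section 2 fixes notation and axioms. Section 3 defines the destructive size of a rule. Section 4 determines its optimum under Condorcet-consistency, up to polylogarithmic factors. Section 5 adds Smith-consistency and neutrality, and treats weighted tournaments. Table 1 summarizes the bounds. Proofs omitted from the text are in the appendix.

| Class of solutions | Every rule needs | Some rule achieves | Result |
|---|---|---|---|
| Condorcet-consistent, with or without monotonicity | $\Omega\!\left(\dfrac{m}{4^{\sqrt{\log m}}\log^2 m}\right)$ | $O\!\left(\dfrac{m\sqrt{\log m}}{4^{\sqrt{\log m}}}\right)$ | Theorems 1, 2 |
| Smith-consistent | $(m+1)/3$ | $4\lceil m/9\rceil$ for $m\ge 9$ | Theorem 3 |
| Neutral, Condorcet-consistent | $\lceil m/2\rceil$ | $m-1$ | Theorem 4, [6] |
| Neutral, monotonic, Condorcet-consistent | $m-1$ | $m-1$ | Corollary 1 |
| Neutral, Smith-consistent | $m-1$ | $m-1$ | Corollary 1 |

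*Table 1. Worst-case size of a smallest destructive minimal support in unweighted tournaments with $m\ge3$ candidates. For an odd number $n$ of voters, multiply each entry by $(n+1)/2$ (Theorem 5).*

## 2 Preliminaries

Fix a set $\mathcal C$ of $m\ge 3$ candidates. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

A *partial tournament* $\mathcal X$ is an asymmetric set of arcs on $\mathcal C$, and $|\mathcal X|$ is its number of arcs. An arc $x\to y$ means that $x$ beats $y$, and we then call $y$ a *head* of $\mathcal X$. A *tournament* has an arc between every two candidates. A *completion* of $\mathcal X$ is a tournament containing it.

A *Condorcet winner* beats every other candidate. The *top cycle* $\mathrm{TC}(G)$ is the smallest nonempty set whose members beat all nonmembers. A candidate $x$ *covers* $y$ if $x$ beats $y$ and everyone whom $y$ beats. The *uncovered set* $\mathrm{UC}(G)$ consists of the candidates that nobody covers.

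A *tournament solution*, or *rule*, $S$ assigns a nonempty set $S(G)\subseteq\mathcal C$ of winners to each tournament $G$ on $\mathcal C$. As in [6], no symmetry is built into this definition, so it includes knockouts with a fixed bracket. We say that $S$ is:

- *Condorcet-consistent* if $S(G)=\{w\}$ whenever $w$ is the Condorcet winner of $G$;
- *Smith-consistent* if $S(G)\subseteq \mathrm{TC}(G)$ for all $G$;
- *neutral* if $S(\pi G)=\pi S(G)$ for all $G$ and all permutations $\pi$ of $\mathcal C$;
- *monotonic* if a winner remains a winner when an arc into it is reversed.

Smith-consistency implies Condorcet-consistency. The top cycle, the uncovered set and the Copeland rule satisfy all four axioms [4].

## 3 The Destructive Size of a Tournament Solution

We first recall the explanations introduced in [6].

**Definition 1.** Let $l\notin S(G)$. A *destructive support* for $l\notin S(G)$ is a partial tournament $\mathcal X\subseteq G$ such that $l$ loses in every completion of $\mathcal X$. One with the fewest arcs is a *smallest destructive minimal support* (SdMS).

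We assess a rule by the defeat that is hardest to explain.

**Definition 2.** The *destructive size* $\operatorname{ds}(S)$ of a Condorcet-consistent rule $S$ is the largest size of an SdMS for $l\notin S(G)$, over all tournaments $G$ and all losers $l$.

**Example 1.** Consider the knockout with semifinals $\{a,b\}$ and $\{c,d\}$, and suppose that $a\to b$, $c\to d$ and $a\to c$. One arc explains each semifinal defeat. The arcs $a\to b$ and $a\to c$ explain the defeat of $c$, which either misses the final or loses it. The rule has destructive size $2$, while the uncovered set on four candidates has destructive size $3$.

Our lower bounds start from the fact that a support cannot prevent its non-heads from being promoted.

**Lemma 1.** *Let $S$ be Condorcet-consistent, and let $\mathcal X$ be a destructive support for $l\notin S(G)$.*

1. *The candidate $l$ is a head of $\mathcal X$.*
2. *Let $U\subseteq\mathcal C$ contain no head of $\mathcal X$. If a tournament $G'$ agrees with $G$ on $\mathcal C\setminus U$ and contains every arc of $G$ from $U$ to $\mathcal C\setminus U$, then $l\notin S(G')$.*

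*Proof.* If $l$ is not a head, it is the Condorcet winner of some completion, which is impossible. For the second statement, every arc of $\mathcal X$ ends outside $U$ and therefore belongs to $G'$. ∎

## 4 Condorcet-Consistent Solutions

### 4.1 A Solution with Sublinear Supports

We give each candidate a small panel. Roughly, a candidate is eliminated when a rival beats both it and its panel. The difficulty is to choose the $m$ panels so that somebody always survives.

A set $D$ of vertices *dominates* a tournament if every vertex outside $D$ is beaten by a member of $D$. The next lemma is an explicit form of the domination estimate in [3, Appendix H], combined with a union bound. Appendix A gives a full proof.

**Lemma 2.** *Let $L\ge2$ be an integer and $k=2^L$. There is a family $\mathcal D$ of at most $k^2\,2^{(L+3)^2/4}$ subsets of $[k]$, each of size at most $2L$, such that every tournament on $[k]$ is dominated by a member of $\mathcal D$.*

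**Theorem 1.** *For every $m\ge 2^{31}$, there is a monotonic Condorcet-consistent rule $S$ with*
$$\operatorname{ds}(S)\le 2^{13}\,\frac{m\sqrt{\log m}}{4^{\sqrt{\log m}}}.$$

*Proof.* Let $L=\lfloor2\sqrt{\log m}\rfloor-9\ge2$ and $k=2^L$, and take $\mathcal D$ from Lemma 2. The number of pairs $(D,i)\in\mathcal D\times[k]$ is at most
$$k^3\,2^{(L+3)^2/4}\le 2^{(L+9)^2/4}\le m.$$
We can therefore label each candidate with such a pair so that every pair is used.

Partition $\mathcal C$ into nonempty blocks $B_1,\dots,B_k$ of size at most $2m/k$, and write $B(c)$ for the block containing $c$. The *panel* $P_l$ of a candidate $l$ with label $(D,i)$ is the union of the blocks indexed by $D\cup\{i\}$. A candidate $c\ne l$ *eliminates* $l$ if $c$ beats every member of
$$\bigl(B(c)\cup P_l\cup\{l\}\bigr)\setminus\{c\}.$$
Let $S(G)$ be the set of candidates that nobody eliminates.

A Condorcet winner eliminates every other candidate and is not eliminated. Reversing an arc into $l$ gives no rival a new victory, so it cannot cause $l$ to be eliminated. Both axioms thus hold.

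We next show that $S(G)\neq\varnothing$ when $G$ has no Condorcet winner. In each block $B_h$, let $c_h$ be the candidate beating the rest of the block if there is one, and an arbitrary member otherwise. These representatives induce a tournament $H$ on $[k]$. Choose $D\in\mathcal D$ dominating $H$.

At most one index $h^*\in D$ beats all the other members of $D$. If it exists, choose $i$ such that $B_i$ contains a candidate beating $c_{h^*}$. Otherwise choose any $i$. Let $l$ have label $(D,i)$, and suppose that $c\in B_h$ eliminates $l$. Then $c=c_h$, and $h$ beats every member of $D\setminus\{h\}$ in $H$. Since $D$ dominates $H$, we have $h\in D$, and hence $h=h^*$. But then a member of $B_i\subseteq P_l$ beats $c$, a contradiction. So $l\in S(G)$.

Finally, the arcs by which a candidate eliminates a loser form a destructive support. There are at most $(2L+2)\cdot 2m/k$ of them. The bound follows from $2L+2\le4\sqrt{\log m}$ and $k\ge 2^{-10}4^{\sqrt{\log m}}$. ∎

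This rule is not a practical proposal. It shows that no linear lower bound can follow from Condorcet-consistency and monotonicity alone.

### 4.2 A Lower Bound for All Solutions

We place a small tournament on randomly chosen candidates, above all the others. A candidate can then win only if many of its supports, taken from tournaments where it loses, have one of the chosen candidates as a head. If supports are too small, each candidate wins with probability less than $1/m$, which is impossible.

The small tournament comes from the argument of Erdős [7].

**Lemma 3.** *For every integer $d\ge1$, there is a tournament $Q$ on $t=50d^22^d$ vertices such that, for every set $K$ of at most $d$ vertices, at least $2d^2$ vertices outside $K$ beat all of $K$.*

**Theorem 2.** *Let $S$ be Condorcet-consistent. For every integer $d\ge 1$ with $t=50d^22^d<m$,*
$$\operatorname{ds}(S)\ge\frac{m-t}{200\,d^4\,2^d\,m^{1/d}}.$$
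*In particular, $\operatorname{ds}(S)=\Omega\bigl(m/(4^{\sqrt{\log m}}\log^2m)\bigr)$. These bounds hold even if only tournaments with a Condorcet winner have to be explained.*

*Proof.* Let $s$ be the largest size of an SdMS in a tournament with a Condorcet winner. Fix one SdMS for each such tournament and each of its losers. Take $Q$ on $[t]$ from Lemma 3 and put $M=2d^2$. For each $K\subseteq[t]$ with $|K|\le d$, fix a set $J(K)$ of $M$ vertices outside $K$ that beat all of $K$.

Fix also a linear order on $\mathcal C$. For an injection $\varphi:[t]\to\mathcal C$ and a set $A\subseteq[t]$, define a tournament $G_\varphi(A)$ as follows:

- on $\varphi(A)$, it is the copy of $Q[A]$ given by $\varphi$;
- the members of $\varphi(A)$ beat all other candidates;
- the other candidates are compared by the fixed order.

This tournament depends only on the restriction of $\varphi$ to $A$. Write $G_\varphi=G_\varphi([t])$.

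Choose $\varphi$ uniformly at random and fix a candidate $l$. We bound the probability that $l\in S(G_\varphi)$, conditionally on the set $K_0=\varphi^{-1}(\{l\})$, which has at most one element.

*Step 1: a necessary condition for winning.* Let $K\supseteq K_0$ with $|K|\le d$, and let $j\in J(K)$. The tournament $G_\varphi(K\cup\{j\})$ has Condorcet winner $\varphi(j)\ne l$. Let $N(K,j)$ be the set of heads of the SdMS fixed for $l$ in this tournament. It has at most $s$ elements and is determined by the values of $\varphi$ on $K\cup\{j\}$. Say that $j$ *points to $x$ over $K$* if
$$x\in[t]\setminus(K\cup\{j\})\quad\text{and}\quad\varphi(x)\in N(K,j).$$

Suppose that $j$ points to nothing over $K$. Then $U=\varphi([t]\setminus(K\cup\{j\}))$ contains no head of this SdMS. The tournaments $G_\varphi(K\cup\{j\})$ and $G_\varphi$ agree outside $U$. In the former, every arc from $U$ to $\mathcal C\setminus U$ ends outside $\varphi([t])$, so it also belongs to the latter. Lemma 1 gives $l\notin S(G_\varphi)$.

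Thus, if $l$ wins in $G_\varphi$, then for every such $K$ each member of $J(K)$ points to some index over $K$.

*Step 2: chains.* A *chain* consists of an integer $g\in\{0,\dots,d\}$, distinct indices $x_1,\dots,x_d\in[t]\setminus K_0$, and indices $j_1,\dots,j_d\notin\{x_1,\dots,x_d\}$ such that
$$j_i\in J(K_i),\qquad\text{where } K_i=K_0\cup\{x_h:h<i,\ h\le g\}.$$
Note that $|K_i|\le d$, and that there are at most $(d+1)(tM)^d$ chains. A chain is *realized* if $j_i$ points to $x_i$ over $K_i$ for every $i$.

Fix a chain. Its first $i-1$ pointing events and the set $N(K_i,j_i)$ are determined by the values of $\varphi$ on
$$K_0\cup\{j_1,\dots,j_i\}\cup\{x_1,\dots,x_{i-1}\}.$$
This set does not contain $x_i$. Given those values, $\varphi(x_i)$ is uniform on at least $m-t$ candidates. Hence the chain is realized with probability at most $(s/(m-t))^d$.

*Step 3: if $l$ wins in $G_\varphi$, some chain is realized.* Start with $K=K_0$. As long as fewer than $d$ indices have been selected, look for an index to which at least $d$ members of $J(K)$ point over $K$. If there is one, select it as the next $x_i$ and add it to $K$. Otherwise stop. Let $g$ be the number of indices selected.

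If $g<d$, keep the final set $K$ fixed. Every index is now pointed to by at most $d-1$ members of $J(K)$. For $i=g+1,\dots,d$ in turn, put $Z=\{j_h,x_h:g<h<i\}$. The number of members of $J(K)$ that lie in $Z$ or point into $Z$ is at most
$$|Z|\,d\le 2(d-1)d<M.$$
Let $j_i$ be any other member of $J(K)$. By Step 1 it points to some index, which we take as $x_i$. The indices $j_i$ and $x_i$ are distinct and lie outside $K\cup Z$.

It remains to choose $j_i$ for $i\le g$. At least $d$ members of $J(K_i)$ point to $x_i$ over $K_i$, and none of them is $x_i$. One of them therefore lies outside $\{x_1,\dots,x_d\}$, and we take it as $j_i$. This gives a realized chain.

*Step 4: summing over candidates.* By Steps 2 and 3, for every value of $K_0$, and hence unconditionally,
$$\Pr[l\in S(G_\varphi)]\le(d+1)\left(\frac{tMs}{m-t}\right)^d.$$
Some candidate always wins, so the right-hand side is at least $1/m$. Since $(d+1)^{1/d}\le2$ and $tM=100d^42^d$, the first bound follows. For the second, take $d=\lceil\sqrt{\log m}\rceil$. Then $t=o(m)$ and $2^dm^{1/d}\le2\cdot4^{\sqrt{\log m}}$. ∎

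## 5 Smith-Consistent and Neutral Solutions

The rule of Theorem 1 may select a weak candidate because of its label. We now show that sublinear supports become impossible if the rule must either select from the top cycle or ignore labels.

**Smith-consistent solutions.** When three candidates form the top cycle, one of them has to win. Counting such cycles gives the lower bound below. For the upper bound, a knockout between two halves already needs at most $\lceil m/2\rceil$ arcs, as in Example 1. Using three groups improves the constant.

**Theorem 3.** *Every Smith-consistent rule $S$ satisfies $\operatorname{ds}(S)\ge(m+1)/3$. For $m\ge9$, some Smith-consistent rule $S$ satisfies $\operatorname{ds}(S)\le4\lceil m/9\rceil$.*

**Neutral solutions.** Here a single defeat yields the lower bounds. Let $T$ be the transitive tournament ranking the candidates $c_1,c_2,\dots,c_m$ from best to worst, and consider the runner-up $c_2$.

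Neutrality lets us move the components of a support independently. By *components* we mean those of the underlying undirected graph on $\mathcal C$, including isolated candidates.

**Lemma 4.** *Let $S$ be neutral and Condorcet-consistent. Let $\mathcal X$ be a destructive support for $c_2\notin S(T)$, and let $A$ be a union of its components containing $c_2$. Then $c_1\in A$. Moreover, if $|P|=|A|$ and a tournament $G$ is transitive on both $P$ and $\mathcal C\setminus P$, then the second-ranked member of $P$ loses in $G$.*

*Proof.* By Lemma 1, $\mathcal X$ contains $c_1\to c_2$, so $c_1\in A$. Let $\pi$ map $A$ onto $P$ and $\mathcal C\setminus A$ onto $\mathcal C\setminus P$, preserving the ranking within each part. No arc of $\mathcal X$ joins the two parts, so $\pi^{-1}G$ completes $\mathcal X$. By neutrality, $\pi(c_2)\notin S(G)$. ∎

**Theorem 4.** *Let $S$ be neutral and Condorcet-consistent, and let $\mathcal X$ be a destructive support for $c_2\notin S(T)$.*

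1. *We have $|\mathcal X|\ge\lceil m/2\rceil$.*
2. *If $S$ is also Smith-consistent or monotonic, then $|\mathcal X|\ge m-1$.*

*Proof.* (1) Suppose that $|\mathcal X|<\lceil m/2\rceil$. Then $\mathcal X$ has $r>m/2$ components, of sizes $a_1\le\dots\le a_r$. If $a_i\ge i+1$ for some $i$, then
$$m\ge(i-1)+(i+1)+2(r-i)=2r,$$
which is false. Thus $a_i\le i\le1+\sum_{h<i}a_h$ for all $i$. By induction on $i$, every integer from $0$ to $a_1+\dots+a_i$ is a subset sum of $a_1,\dots,a_i$. So the components can be divided into two parts with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ candidates. Let $A$ be the part containing $c_2$.

Arrange the candidates on a circle, and let each beat the next $\lceil m/2\rceil-1$. Orient opposite pairs arbitrarily if $m$ is even. Every interval of $|A|$ candidates is transitive, and so is its complement. Each candidate is second in one such interval. By Lemma 4 everybody loses, a contradiction.

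(2) Suppose that $|\mathcal X|\le m-2$. Then $\mathcal X$ is disconnected, so the component $A$ of $c_2$ satisfies $2\le|A|\le m-1$. This has the following consequence.

> $(*)$ If $G-c$ is transitive with first candidate $a$, and $G-a$ is also transitive, then the second candidate of $G-c$ loses in $G$.

Indeed, let $P$ consist of the first $|A|$ candidates of $G-c$. Its complement avoids $a$ and is therefore transitive, so Lemma 4 applies.

Let $G_0$ consist of a cycle $a\to b\to c\to a$ whose members beat a transitive tournament on the remaining candidates. By $(*)$, $b$ loses in $G_0$. By symmetry, so do $a$ and $c$. Since $\mathrm{TC}(G_0)=\{a,b,c\}$, the rule is not Smith-consistent.

Now take $w\in S(G_0)$, so that $w\notin\{a,b,c\}$. Obtain $G_1$ by reversing every arc into $w$ except $a\to w$. Then $G_1-c$ is transitive with ranking $a,w,b,\dots$, and $G_1-a$ is transitive with ranking $w,b,c,\dots$. By $(*)$, $w$ loses in $G_1$. So the rule is not monotonic either. ∎

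The bound $m-1$ is attained by the uncovered set [6]. If $c$ covers $l$, it suffices to keep $c\to l$ and, for every other candidate $z$, one of the arcs $c\to z$ and $z\to l$.

**Corollary 1.** *The minimum destructive size is exactly $m-1$ among neutral Smith-consistent rules, and also among neutral monotonic Condorcet-consistent rules. The uncovered set attains both minima.*

**Weighted tournaments.** In a partial $n$-weighted tournament, each ordered pair of distinct candidates has an integer weight $\mu(x,y)\ge0$, with $\mu(x,y)+\mu(y,x)\le n$. It is complete if equality always holds. As in [6], inclusion compares weights pointwise and the size of a support is its total weight.

For odd $n$, we read Condorcet- and Smith-consistency on the majority tournament. Monotonicity means that a winner $w$ remains a winner when one unit of weight moves from $(x,w)$ to $(w,x)$.

**Theorem 5.** *Let $n$ be odd. For each class in Table 1, the minimum destructive size of a rule on $n$-weighted tournaments is exactly $(n+1)/2$ times the minimum on unweighted tournaments.*

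In particular, for odd $n$ the optimum among neutral monotonic Condorcet-consistent rules is $(n+1)(m-1)/2$. Maximin belongs to this class. Its destructive size is at most $\lceil (n+1)/2\rceil(m-2)+n+1$ by [6, Table 1], which equals $(n+1)m/2$ for odd $n$. Maximin is then within a factor $m/(m-1)$ of the best rule in the class.

## 6 Conclusion

We studied the size of explanations as a criterion for choosing a tournament solution. Under Condorcet-consistency alone, the optimal size is $m/4^{\sqrt{\log m}}$ up to polylogarithmic factors, so the explanation of a defeat can leave almost all candidates unmentioned. Once neutrality and monotonicity are added, no rule improves on the uncovered set, and the runner-up of a transitive tournament is already a worst case.

Three gaps remain. Theorems 1 and 2 differ by a factor of order $\log^{5/2}m$. For Smith-consistent rules, we place the optimum only between about $m/3$ and $4m/9$. Finally, we do not know whether neutrality and Condorcet-consistency alone force $m-1$ comparisons.

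## Appendix

## A Proofs for Section 4

**Proof of Lemma 2.** Fix a tournament on $[k]$. We first show that the entries of a uniformly random sequence in $[k]^{2L}$ dominate it with probability at least $p=2^{-(L+3)^2/4}$. The fixed point below follows [3, Lemma 2.1].

For a probability vector $q$ on $[k]$ and a real $c\in[1,L]$, put
$$w_q(u)=\frac{q(u)}2+\sum_{v:\,u\to v}q(v),\qquad Z(q,c)=\sum_u w_q(u)^c.$$
We have $0\le w_q(u)\le1$ and $\sum_uq(u)w_q(u)=1/2$, so $Z(q,c)>0$. Map $(q,c)$ to the pair formed by the vector $w_q^c/Z(q,c)$ and the point of $[1,L]$ nearest to $c+\log Z(q,c)$. This is a continuous self-map of a compact convex set. By Brouwer's theorem it has a fixed point $(q,c)$, at which we write $w=w_q$ and $Z=Z(q,c)$.

Let $h$ be the entropy of $q$. Summing over the support of $q$ and using the concavity of the logarithm gives
$$L\ge h=\log Z-c\sum_uq(u)\log w(u)\ge\log Z+c.$$
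The fixed-point equation for $c$ therefore reads $c=\max\{1,c+\log Z\}$. Hence $Z\le1$, and either $Z=1$ or $c=1$.

Put $r=\lceil c\rceil\le L$. If $Z=1$, then $h\ge c$ and $r(L-h)\le(c+1)(L-c)$. If $c=1$, then $r(L-h)\le L$. In both cases,
$$r(L-h)\le(L+1)^2/4.$$

For $\mathbf v\in[k]^r$, let $Y(\mathbf v)$ count the vertices that beat every entry of $\mathbf v$. Adding these vertices to the entries gives a dominating set. If the entries are drawn independently from $q$, then $\mathbb E\,Y\le\sum_uw(u)^r\le Z\le1$. By Jensen's inequality,
$$\sum_{\mathbf v\in[k]^r}k^{-r-Y(\mathbf v)}
\ \ge\ \mathbb E\left[\frac{k^{-r-Y(\mathbf v)}}{\prod_iq(v_i)}\right]
\ \ge\ 2^{-rL-L\,\mathbb EY+rh}
\ \ge\ \varepsilon,$$
where $\varepsilon=2^{-(L+1)^2/4-L}$. The terms with $Y(\mathbf v)>L$ contribute at most $k^{-L-1}$, which is at most $\varepsilon/2$ since $L\ge2$.

For each remaining $\mathbf v$, consider the event that a uniform sequence of length $2L$ begins with $\mathbf v$, followed by those $Y(\mathbf v)$ vertices in increasing order. These events are disjoint, have probabilities $k^{-r-Y(\mathbf v)}$, and each yields a dominating set. The probability of domination is thus at least $\varepsilon/2\ge p$.

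Now draw $\lfloor k^2/p\rfloor$ independent uniform sequences. A given tournament is dominated by none of them with probability at most $e^{1-k^2}<2^{-k(k-1)/2}$. By a union bound over all tournaments on $[k]$, some outcome gives the required family. ∎

**Proof of Lemma 3.** Orient the pairs of $[t]$ independently and uniformly. For a fixed set of $d$ vertices, the number of vertices beating all of it is binomial with mean $\lambda=(t-d)2^{-d}\ge49d^2$. By Chernoff's bound, it is below $\lambda/2$ with probability at most $e^{-\lambda/8}<e^{-6d^2}$. There are at most $t^d\le e^{5d^2}$ such sets, so some orientation works for all of them. Every smaller set is contained in a set of size $d$. ∎

## B Proofs for Section 5

**Proof of Theorem 3.** *Lower bound.* Put $s=\operatorname{ds}(S)$ and fix a linear order on $\mathcal C$. For distinct $a,b$, let $G_{ab}$ be the transitive tournament with $a$ first, $b$ second, and the others in the fixed order. Fix an SdMS for $b\notin S(G_{ab})$, and let $N(a,b)$ be its set of heads other than $b$. By Lemma 1, $|N(a,b)|\le s-1$.

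Place a cycle $a\to b\to c\to a$ above the other candidates, which keep the fixed order. If $c\notin N(a,b)$, then $b$ loses in this tournament, by Lemma 1 with $U=\{c\}$. One of $a,b,c$ must win, so
$$c\in N(a,b),\quad\text{or}\quad a\in N(b,c),\quad\text{or}\quad b\in N(c,a).$$
There are $m(m-1)(m-2)/3$ directed 3-cycles on $\mathcal C$, and each incidence $c\in N(a,b)$ accounts for only one of them. Hence $m(m-1)(s-1)\ge m(m-1)(m-2)/3$, which gives $s\ge(m+1)/3$.

*Upper bound.* Partition $\mathcal C$ into nine nonempty blocks $B_{i,\alpha}$, for $i,\alpha\in\mathbb Z_3$, each of size at most $\beta=\lceil m/9\rceil$. Group $i$ is the union of the three blocks $B_{i,\alpha}$. A fixed knockout in $B_{i,\alpha}$ gives a winner $c_{i,\alpha}$. A fixed knockout among the three block winners of group $i$ then gives its *champion* $c_i=c_{i,\alpha_i}$.

Only champions may win. The champion $c_i$ loses exactly when, for some ordering $j,h$ of the other two groups,
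$$c_j\to c_i\quad\text{and}\quad\{c_i,c_j,c_{h,\alpha}\}\text{ is not a 3-cycle, where }\alpha=i-\alpha_i-\alpha_j.$$

There is always a winner. If one champion beats the other two, it wins. Otherwise the champions form a 3-cycle. For $i=\alpha_0+\alpha_1+\alpha_2$ we then have $c_{h,\alpha}=c_h$ in the condition above, so $c_i$ wins.

The rule is Smith-consistent. A member of the top cycle can only be knocked out by another member, so some champion $c_j$ lies in the top cycle. If $c_i$ does not, then $c_j\to c_i$ and no cycle contains both. So $c_i$ loses.

It remains to exhibit supports. For a candidate that is not a champion, keep the at most $3\beta-1$ matches played in its group. For a losing champion $l=c_i$, take $j,h,\alpha$ as above and keep:

- the at most $3\beta-1$ matches played in group $j$;
- the at most $\beta-1$ matches played in $B_{h,\alpha}$;
- the arc $c_j\to l$, and one of $c_j\to c_{h,\alpha}$ and $c_{h,\alpha}\to l$.

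One of the last two arcs is present because the triple is not a cycle. In every completion, $c_j$, $\alpha_j$ and $c_{h,\alpha}$ are unchanged. If $l$ is not a champion there, it loses. If it is, then $\alpha_i$ is still the index of its block, and it loses by the same condition. The support has at most $4\beta$ arcs. ∎

**Proof of Theorem 5.** Put $\nu=(n+1)/2$. Given an unweighted rule, apply it to the majority tournament. This preserves each of the four axioms. Giving weight $\nu$ to every arc of an unweighted support forces these arcs into the majority tournament of every completion. So the weighted minimum is at most $\nu$ times the unweighted one.

Conversely, let $S$ be a weighted rule. For a tournament $G$, let $\widehat G$ have weight $\nu$ on the arcs of $G$ and $\nu-1$ on their reverses. Define $S'(G)=S(\widehat G)$. The majority tournament of $\widehat G$ is $G$, and reversing an arc of $G$ moves one unit of weight in $\widehat G$. Hence $S'$ inherits each of the four axioms from $S$.

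Let $\mathcal X$ be a destructive support for $l\notin S(\widehat G)$, and let $\mathcal X'\subseteq G$ consist of the arcs of weight $\nu$ in $\mathcal X$. If $H$ completes $\mathcal X'$, then $\widehat H$ has weight $\nu$ on these arcs and at least $\nu-1$ on all others. So $\widehat H$ completes $\mathcal X$, and $l\notin S'(H)$. Thus $\mathcal X'$ is a destructive support for $l\notin S'(G)$, with $|\mathcal X|\ge\nu|\mathcal X'|$. It follows that $\operatorname{ds}(S)\ge\nu\operatorname{ds}(S')$. ∎
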